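\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lk}{\widehat{\lambda}_n^{\clubsuit}}
\newcommand{\lks}{\widehat{\lambda}_n^{\diamondsuit}}
\newcommand{\lh}{\widehat{\lambda}_n}
\newcommand{\todist}{\overset{\mathrm{d}}{\longrightarrow}}
\newcommand{\toas}{\overset{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\tvnorm}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

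\begin{document}

\title{\large\textsc{A Short Proof of Consistency and Asymptotic Normality for Jump Rate Estimators in Piecewise-Deterministic Markov Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent\rule{\textwidth}{0.4pt}

\textbf{Abstract}\\
The jump rate of a one-dimensional piecewise-deterministic Markov process can be estimated by dividing a kernel density estimate by a frequency of level crossings. Aza\"{\i}s and Denis established the strong consistency and the asymptotic normality of two such estimators, using vector martingales and a Lipschitz mixing condition. We give a short, self-contained proof of both theorems. Up to the smoothing bias, the numerator and the denominator have proportional conditional means, so the fluctuations of the embedded chain cancel in the quotient. One scalar sum remains, and a single expansion of its conditional Laplace transform gives consistency at real arguments and normality at imaginary ones. The mixing condition is not needed, and the remaining hypotheses are weakened enough to be verified in the TCP model.

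\textbf{Keywords}\\
Piecewise-deterministic Markov process; Jump rate; Kernel estimation; Consistency; Central limit theorem; Exponential martingale

\noindent\rule{\textwidth}{0.4pt}
}

\section{Introduction}

\subsection{Piecewise-deterministic Markov processes}

A piecewise-deterministic Markov process (PDMP) on $\R_+$, in the sense of Davis \cite{D84}, is specified by a flow $\Phi$, a jump rate $\lambda$ and a transition kernel $Q$. Let $Z_0$ be its starting point, and let $Z_k^-$ and $Z_k$ be its positions just before and just after the $k$th jump. From $Z_{k-1}=z$, the process follows the curve $t\mapsto\Phi(t|z)$ for a random time, assumed finite, with survival function
$$t\mapsto\exp\left(-\int_0^t\lambda(\Phi(s|z))\,\ud s\right).$$
It has then reached $Z_k^-$, and it jumps to a point $Z_k$ drawn from $Q(\cdot|Z_k^-)$. We write $\Delta(z)=\partial_t\Phi(0|z)$ for the speed of the flow, and $\mu$ and $\mu^-$ for the invariant laws of $Z_k$ and $Z_k^-$, or their densities. Under $\P_\mu$, the law of $Z_0$ is $\mu$.

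\subsection{A canonical example: the TCP model}

In the TCP model \cite{DGR02}, the state grows at unit speed, jumps at rate $\lambda(x)=x$, and is multiplied by a constant $\kappa\in(0,1)$ at each jump. This process is the test case of the simulation study in \cite{AD25}. We return to it in Section~\ref{s:tcp}.

\subsection{Goal: non-parametric estimation of the jump rate}

The flow is known, the first $n$ jumps of one trajectory are observed, and $\lambda$ is to be estimated at a point $x$. For an increasing flow, the usual starting point is the formula
\begin{equation}\label{eq:quotient}
\lambda(x)\,\pi(x)=\Delta(x)\,\mu^-(x),\qquad\text{where}\quad\pi(x)=\P_\mu(Z_0\leq x<Z_1^-).
\end{equation}
Replacing $\mu^-(x)$ and $\pi(x)$ by empirical versions gives a quotient estimator. Our aim is to derive its limit behavior by as short an argument as possible.

\subsection{A commented state of the art}

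\paragraph{Ramlau-Hansen (1983), Uzuno\u{g}ullar{\i} and Wang (1992)} In survival analysis, it is classical to compensate the number of events by the hazard rate times the number of individuals at risk. This underlies the study of kernel intensity estimators in \cite{RH83}. Quotient estimators of the hazard rate for left-truncated data are treated in \cite{UW92}. The pair $(Z_{k-1},Z_k^-)$ can be read as an entry age and an age at death, although successive pairs are dependent.

\paragraph{Fujii (2013), Krell (2016), Krell and Schmisser (2021)} For one-dimensional PDMPs, uniform convergence in probability of a kernel quotient is obtained in \cite{F13}. Quadratic risk bounds are proved in \cite{K16} for deterministic jumps, and in \cite{KS21} for an adaptive projection estimator. It was observed in \cite{AD25} that all three constructions rest on \eqref{eq:quotient}.

\paragraph{Hodara, Krell and L\"ocherbach (2018)} In a system of interacting neurons, the spiking rate is estimated in \cite{HKL18} by a smoothed jump count divided by a smoothed occupation time. A central limit theorem is obtained in continuous time by compensating the jump measure, with the help of uniform ergodicity and of the regularity of the invariant density. Among the works on PDMPs that we know, this one is the closest in method to ours. Its estimator and its model are different.

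\paragraph{Aza\"{\i}s and Denis (2025)} The results reproved here are Theorems~2.1 and~2.2 of \cite{AD25}, and we know of no other proof of them. There, the numerator and the denominator are centered at their respective limits. This produces a two-dimensional martingale term and two remainders. The first is handled through its $2\times2$ bracket, with a law of large numbers and a central limit theorem for vector martingales. The remainders are handled by a rate theorem for Lipschitz mixing chains and by the central limit theorem for Markov chains.

\paragraph{Bladt and Lemvig (2026)} Elementary proofs of consistency and normality for occurrence/exposure rates of jump processes are given in \cite{BL26}, with bin widths subject to the same conditions as our bandwidths. The data in that paper are independent trajectories.

\subsection{Kernel estimators of the jump rate}

Let $K$ be a density on $\R$, let $K_b=K(\cdot/b)/b$, and let $b_n>0$ be the bandwidth. We keep the labels of \cite{AD25} for the two estimators.
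\begin{itemize}
\item[$\clubsuit$] When the jumps are given by a known function, $Z_k=h(Z_k^-)$,
$$\lk(x)=h'(x)\Delta(x)\,\frac{\sum_{k=0}^{n-1}K_{b_n}(Z_k-h(x))}{\sum_{k=1}^{n}\I_{\{Z_{k-1}\leq x,\ Z_k\geq h(x)\}}}.$$
\item[$\diamondsuit$] For a general transition kernel,
$$\lks(x)=\Delta(x)\,\frac{\sum_{k=1}^{n}K_{b_n}(Z_k^--x)}{\sum_{k=1}^{n}\I_{\{Z_{k-1}\leq x<Z_k^-\}}}.$$
\end{itemize}
An estimator is set to $0$ when its denominator vanishes. The symbol $\lh$ stands for either of them.

\subsection{Contribution}

We prove both theorems, for both estimators, by one computation. The point is that \eqref{eq:quotient} holds conditionally on each $Z_{k-1}$, and not only at equilibrium. We therefore center the numerator by a multiple of the \emph{observed} denominator. The two ergodic remainders of \cite{AD25} then cancel, and no rate of convergence to equilibrium is required. The only limit theorem we use for dependent variables is Birkhoff's ergodic theorem.

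The tools are standard, and only their combination for these estimators is claimed as new. The centering is the compensation used in \cite{RH83,HKL18}. Replacing mixing by martingale differences in kernel estimation is a known device, see \cite{LL10}. The exponential bound in Appendix~\ref{app:as} is a simple form of the argument of Freedman \cite{F75}. Dividing by a product of conditional characteristic functions, as in Appendix~\ref{app:clt}, is the method behind the principle of conditioning \cite{J86}.

Section~\ref{s:clt} states the results and reduces them to the study of a scalar sum. Appendix~\ref{app:proof} completes the proof. Section~\ref{s:tcp}, which the proof does not use, verifies the assumptions in the TCP model.

\section{Consistency and asymptotic normality}\label{s:clt}

\subsection{Model assumptions}\label{ss:ass}

The initial law is arbitrary, and $x>0$ is fixed. We write $F_k$ for the $\sigma$-algebra generated by $Z_0,Z_1^-,Z_1,\dots,Z_k^-,Z_k$, and $\mu(f)$ for $\int f\,\ud\mu$.

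\begin{assumption}\label{ass:local}
For each $z$, the map $\Phi(\cdot|z)$ is $C^1$ and strictly increasing. In case $\clubsuit$, so is the function $h:\R_+\to\R_+$.
\end{assumption}

\begin{assumption}\label{ass:erg}
The chain $Z_n$ has an invariant law $\mu$ and, from every starting point, the law $\mu_n$ of $Z_n$ satisfies $\tvnorm{\mu_n-\mu}\to0$.
\end{assumption}

By dominated convergence, the same then holds for every initial law.

As in the formulas of \cite[Subsection~2.1]{AD25}, which we now recall, $\Delta$ and $h'$ are understood to be positive on $(0,\infty)$. The change of variable $u=\Phi(s|z)$ in the survival function gives
$$H(y|z):=\P(Z_0\leq y<Z_1^-\,|\,Z_0=z)=\I_{\{z\leq y\}}\exp\left(-\int_z^y\frac{\lambda(u)}{\Delta(u)}\,\ud u\right).$$
Hence the conditional density $R$ of $Z_1^-$ given $Z_0$ and, in case $\clubsuit$, the conditional density $P$ of $Z_1$ given $Z_0$ are
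\begin{equation}\label{eq:densities}
R(y|z)=\frac{\lambda(y)}{\Delta(y)}\,H(y|z),\qquad P(h(y)|z)=\frac{\lambda(y)}{h'(y)\Delta(y)}\,H(y|z).
\end{equation}
Integrating the first formula against $\mu(\ud z)$ gives \eqref{eq:quotient}. To treat the two estimators together, we set
$$(Y_k,\ \rho,\ a,\ c)=\begin{cases}(Z_k,\ P,\ h(x),\ h'(x)\Delta(x))&\text{in case }\clubsuit,\\[2pt](Z_k^-,\ R,\ x,\ \Delta(x))&\text{in case }\diamondsuit.\end{cases}$$
Thus $\rho(\cdot|Z_{k-1})$ is the density of $Y_k$ given $F_{k-1}$, and $a>0$ is the point at which the kernel is centered.

\begin{assumption}\label{ass:cont}
For some $\eps_0\in(0,a)$, there are Borel functions $w_\eps:\R_+\to\R_+$, $0<\eps\leq\eps_0$, uniformly bounded and non-decreasing in $\eps$, such that
$$|\rho(y|z)-\rho(a|z)|\leq w_\eps(z)\qquad\text{for all $z$ and all $|y-a|\leq\eps$},$$
and $\mu(w_\eps)\to0$ as $\eps\to0$.
\end{assumption}

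The next condition is needed only for asymptotic normality.

\begin{assumption}\label{ass:lip}
These functions satisfy $\mu(w_\eps)=O(\eps)$ as $\eps\to0$.
\end{assumption}

Both conditions hold, with $w_\eps=C\eps$, if $\rho(\cdot|z)$ is $C$-Lipschitz for every $z$. This is what \cite[Assumptions~2.3]{AD25} requires.

\subsection{Main results}

\begin{assumption}\label{ass:kernel}
The density $K$ is bounded and vanishes outside an interval $[-A,A]$. We put $\tau^2=\int K^2$.
\end{assumption}

\begin{theorem}\label{th:as}
Let Assumptions~\ref{ass:local}, \ref{ass:erg}, \ref{ass:cont} and \ref{ass:kernel} hold, and let $\pi(x)>0$. If $b_n\to0$ and $nb_n/\log n\to\infty$, then, in both cases $\clubsuit$ and $\diamondsuit$,
$$\lh(x)\toas\lambda(x).$$
\end{theorem}

\begin{theorem}\label{th:clt}
Let Assumptions~\ref{ass:local} to \ref{ass:kernel} hold, and let $\pi(x)>0$ and $\mu^-(x)>0$. If $nb_n\to\infty$ and $nb_n^3\to0$, then
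\begin{itemize}
\item[$\clubsuit$] $\displaystyle\sqrt{nb_n}\left[\lk(x)-\lambda(x)\right]\todist\mathcal{N}\left(0,\frac{\tau^2\lambda(x)^2h'(x)}{\mu^-(x)}\right)$,
\item[$\diamondsuit$] $\displaystyle\sqrt{nb_n}\left[\lks(x)-\lambda(x)\right]\todist\mathcal{N}\left(0,\frac{\tau^2\lambda(x)^2}{\mu^-(x)}\right)$.
\end{itemize}
\end{theorem}

\begin{remark}
These statements contain Theorems~2.1 and~2.2 of \cite{AD25}. Our Assumptions~\ref{ass:local}, \ref{ass:erg} and \ref{ass:kernel} are part of the assumptions with the same numbers in that paper, and its Assumptions~2.3 imply our Assumptions~\ref{ass:cont} and \ref{ass:lip}. The bandwidths $b_n\propto n^{-\gamma}$ are allowed for $0<\gamma<1$ in Theorem~\ref{th:as}, and for $1/3<\gamma<1$ in Theorem~\ref{th:clt}. Taking $x>0$ is no restriction, because $\mu$ has a density in \cite{AD25}, so that $\pi(0)=0$.

We do not use the Lipschitz mixing and regularity conditions of \cite[Assumptions~2.4]{AD25}, nor the Lipschitz continuity of $K$. In case $\diamondsuit$, we need neither a density for $Q$ nor downward jumps.
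\end{remark}

\begin{remark}\label{rem:jump}
There is a reason to let $w_\eps$ depend on $z$. By \eqref{eq:densities}, $R(\cdot|z)$ vanishes to the left of $z$ and equals $\lambda(z)/\Delta(z)$ at $z$. It can therefore be Lipschitz on $\R_+$ for every $z$ only if $\lambda=0$ on $(0,\infty)$. The same is true of $P(\cdot|z)$, by considering the point $h(z)$. Read literally, \cite[Assumptions~2.3]{AD25} thus excludes every process that keeps jumping. Our proof makes no use of this degeneracy. Assumptions~\ref{ass:cont} and \ref{ass:lip} allow the discontinuity, as Section~\ref{s:tcp} shows.
\end{remark}

\subsection{Sketch of the proof}\label{ss:sketch}

Write $b=b_n$ and $\E_{k-1}=\E[\,\cdot\,|F_{k-1}]$, and set
$$q=\frac{\lambda(x)}{c},\qquad p(z)=H(x|z),\qquad I_k=\I_{\{Z_{k-1}\leq x<Z_k^-\}},\qquad N_n=\sum_{k=1}^nI_k.$$
In both cases, \eqref{eq:densities} says that
\begin{equation}\label{eq:key}
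\rho(a|Z_{k-1})=q\,p(Z_{k-1})=q\,\E_{k-1}I_k.
\end{equation}
This suggests the variables (which also depend on $n$, through $b$)
$$\xi_k=K\left(\frac{Y_k-a}{b}\right)-qb\,I_k,\qquad\Sigma_n=\sum_{k=1}^n\xi_k.$$
Almost surely on $\{N_n>0\}$, we have
\begin{equation}\label{eq:error}
\lh(x)-\lambda(x)=c\,\frac{\Sigma_n+r_n}{b\,N_n},\qquad|r_n|\leq\|K\|_\infty.
\end{equation}
In case $\diamondsuit$, this is the definition of the estimator, with $r_n=0$. In case $\clubsuit$, the denominator of the estimator is almost surely $N_n$, since $h$ is strictly increasing and $\P(Z_k^-=x)=0$. The term $r_n=K((Z_0-a)/b)-K((Z_n-a)/b)$ accounts for the shift of index in the numerator.

By \eqref{eq:key}, the conditional mean of $\xi_k$ consists of the smoothing bias alone. Its conditional second moment is close to $bq\tau^2p(Z_{k-1})$. The sum of the conditional log-Laplace transforms of the $\xi_k$ at $\theta$ is therefore close to $nb\,q\tau^2\pi(x)\,\theta^2/2$. A small real $\theta$ gives Theorem~\ref{th:as}, and $\theta=it/\sqrt{nb}$ gives Theorem~\ref{th:clt}. Appendix~\ref{app:proof} makes these steps precise.

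\begin{remark}
In the notation of \cite[Appendix~A]{AD25}, identity \eqref{eq:key} gives $R_n^{(1,2)}=\lambda(x)R_n^{(2)}$. These are the remainders for which the two rate theorems are invoked there, and \eqref{eq:error} involves neither of them.
\end{remark}

\section{Verification in the TCP model}\label{s:tcp}

\subsection{A criterion on the local characteristics}

Let $g=\lambda/(h'\Delta)$ in case $\clubsuit$, and $g=\lambda/\Delta$ in case $\diamondsuit$.

\begin{proposition}\label{prop:crit}
Let Assumptions~\ref{ass:local} and \ref{ass:erg} hold, and suppose that $g(y)-g(x)=O(|y-x|)$ as $y\to x$. If $\mu(\{x\})=0$, then Assumption~\ref{ass:cont} holds. If $\mu([x-\eps,x+\eps])=O(\eps)$, then Assumption~\ref{ass:lip} holds too.
\end{proposition}

\begin{proof}
Let $y$ be close to $x$, in a neighborhood where $\lambda/\Delta$ is bounded. If $|z-x|>|y-x|$, then $x$ and $y$ lie on the same side of $z$, so that $|H(y|z)-H(x|z)|\leq|\int_x^y\lambda/\Delta|$. Since $0\leq H\leq1$, we get, for all $z$,
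$$|g(y)H(y|z)-g(x)H(x|z)|\leq C\left(|y-x|+\I_{\{|z-x|\leq|y-x|\}}\right).$$
In case $\clubsuit$, $h^{-1}$ is Lipschitz near $h(x)$. By \eqref{eq:densities}, we can thus take $w_\eps(z)=C'(\eps+\I_{\{|z-x|\leq C'\eps\}})$ in both cases, for some constant $C'$.
\end{proof}

\subsection{TCP process}

\begin{corollary}
In the TCP model, Assumptions~\ref{ass:local} to \ref{ass:lip} hold at every $x>0$, in both cases, and $\pi(x)$ and $\mu^-(x)$ are positive. Theorems~\ref{th:as} and \ref{th:clt} therefore apply, with asymptotic variances $\kappa\tau^2x^2/\mu^-(x)$ for $\lk$ and $\tau^2x^2/\mu^-(x)$ for $\lks$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:local} is clear. Since $H(y|z)=e^{-(y^2-z^2)/2}$ for $y\geq z$, we have $Z_k^2=\kappa^2(Z_{k-1}^2+2E_k)$, with independent standard exponential variables $E_k$. From $Z_0=z$, the variable $Z_n^2$ thus has the law of $2\kappa^2E_1+V_n$, where
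$$V_n=\kappa^{2n}z^2+2\sum_{j=2}^n\kappa^{2j}E_j$$
is independent of $E_1$ and converges in $L^1$. A translation by $s$ moves the law of $2\kappa^2E_1$ by $O(|s|)$ in total variation. Hence Assumption~\ref{ass:erg} holds, and $\mu$ is the law of $(2\sum_{j\geq1}\kappa^{2j}E_j)^{1/2}$.

This law charges $[0,x]$. Indeed, a far enough tail of the series is small with positive probability and so, independently, is the finite sum that precedes it. It follows that $\pi(x)>0$ and $\mu^-(x)=x\pi(x)>0$. Finally, $g$ is linear, and $P(y|z)\leq y/\kappa^2$ shows that $\mu$ has a locally bounded density. Proposition~\ref{prop:crit} applies.
\end{proof}

\section{Concluding remarks}

The proof uses the structure of the PDMP essentially once, in the conditional form \eqref{eq:key} of the quotient formula. After that, the embedded chain enters only through laws of large numbers and a first moment bound on the bias. The variances compared in \cite{AD25} for $\lk$ and $\lks$ are therefore valid however slowly the chain approaches equilibrium. The third estimator of that comparison, which smooths in both space and time and whose limit theorem is quoted there from earlier work, is not considered here.

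\begin{thebibliography}{99}
\small

\bibitem{AD25} \textsc{Aza\"{\i}s, R., and Denis, S.} Asymptotic analysis and practical evaluation of jump rate estimators in piecewise-deterministic Markov processes. arXiv:2502.14621 (2025).

\bibitem{BL26} \textsc{Bladt, M., and Lemvig, R. F.} Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694 (2026).

\bibitem{D84} \textsc{Davis, M. H. A.} Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. Ser. B 46} (1984), 353--388.

\bibitem{DGR02} \textsc{Dumas, V., Guillemin, F., and Robert, P.} A Markovian analysis of additive-increase multiplicative-decrease algorithms. \emph{Adv. Appl. Probab. 34} (2002), 85--111.

\bibitem{F75} \textsc{Freedman, D. A.} On tail probabilities for martingales. \emph{Ann. Probab. 3} (1975), 100--118.

\bibitem{F13} \textsc{Fujii, T.} Nonparametric estimation for a class of piecewise-deterministic Markov processes. \emph{J. Appl. Probab. 50} (2013), 931--942.

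\bibitem{HKL18} \textsc{Hodara, P., Krell, N., and L\"ocherbach, E.} Non-parametric estimation of the spiking rate in systems of interacting neurons. \emph{Stat. Inference Stoch. Process. 21} (2018), 81--111. arXiv:1604.07300.

\bibitem{J86} \textsc{Jakubowski, A.} Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab. 14} (1986), 902--915.

\bibitem{K16} \textsc{Krell, N.} Statistical estimation of jump rates for a piecewise deterministic Markov processes with deterministic increasing motion and jump mechanism. \emph{ESAIM Probab. Stat. 20} (2016), 196--216.

\bibitem{KS21} \textsc{Krell, N., and Schmisser, \'E.} Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. \emph{Bernoulli 27} (2021), 2362--2388.

\bibitem{LL10} \textsc{La\"{\i}b, N., and Louani, D.} Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal. 101} (2010), 2266--2281.

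\bibitem{RH83} \textsc{Ramlau-Hansen, H.} Smoothing counting process intensities by means of kernel functions. \emph{Ann. Statist. 11} (1983), 453--466.

\bibitem{UW92} \textsc{Uzuno\u{g}ullar{\i}, \"U., and Wang, J.-L.} A comparison of hazard rate estimators for left truncated and right censored data. \emph{Biometrika 79} (1992), 297--310.

\end{thebibliography}

\appendix
\section{Proof of the main results}\label{app:proof}

We keep the notation of Subsection~\ref{ss:sketch}. In both theorems $b\to0$ and $nb\to\infty$, and we take $n$ large enough that $b\leq1$ and $Ab\leq\eps_0$. The constants, written $C$ or implied by $O(\cdot)$, are deterministic and do not depend on $n$, $k$ or $\theta$. Put
$$W_k=w_{Ab}(Z_{k-1}),\qquad\overline{W}_n=\frac1n\sum_{k=1}^nW_k,\qquad\overline{p}_n=\frac1n\sum_{k=1}^np(Z_{k-1}).$$

\subsection{Ergodic averages and Laplace transform}

\begin{lemma}\label{lem:erg}
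Almost surely, $N_n/n\to\pi(x)$, $\overline{p}_n\to\pi(x)$ and $\overline{W}_n\to0$. Under the hypotheses of Theorem~\ref{th:clt}, $\sqrt{nb}\,\overline{W}_n\to0$ in probability.
\end{lemma}

\begin{proof}
The sequence $(Z_{k-1},Z_k^-)_{k\geq1}$ is stationary under $\P_\mu$. Under any initial law, its shift by $m$ steps is within total variation distance $\tvnorm{\mu_m-\mu}\to0$ of the stationary sequence. A shift-invariant event thus has the same probability under all initial laws. By the Markov property, it is independent of every $F_m$, hence trivial. So Birkhoff's theorem applies, with constant limits, under $\P_\mu$ and then under any initial law. It gives the first two limits. It also gives $\limsup\overline{W}_n\leq\mu(w_\eps)$ for each $\eps$, hence the third.

For the last claim, fix $m$ and $\delta>0$. For large $n$, the first $m$ terms contribute at most $\delta$ to $\sqrt{nb}\,\overline{W}_n$. Comparing the others with the stationary sequence and using Markov's inequality, we get
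$$\P\left(\sqrt{nb}\,\overline{W}_n>2\delta\right)\leq\tvnorm{\mu_m-\mu}+\delta^{-1}\sqrt{nb}\,\mu(w_{Ab}).$$
The last term is $O(\sqrt{nb^3}/\delta)$. Let $n\to\infty$, then $m\to\infty$.
\end{proof}

When $w_\eps=C\eps$, as under the hypotheses of \cite{AD25}, we have $\overline{W}_n=O(b)$ and both claims on $\overline{W}_n$ are immediate.

\begin{lemma}\label{lem:laplace}
For $n$ large and all complex $\theta$ with $|\theta|\leq1$, the sum of principal logarithms $L_n(\theta)=\sum_{k=1}^n\log\E_{k-1}e^{\theta\xi_k}$ is well defined, and
\begin{gather}
\E\exp\big(\theta\Sigma_n-L_n(\theta)\big)=1,\label{eq:one}\\
\frac{L_n(\theta)}{nb}=\frac{\theta^2}{2}\,q\tau^2\,\overline{p}_n+O\big(|\theta|\,\overline{W}_n+b|\theta|^2+|\theta|^3\big).\label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
For $j=1,2$, Assumption~\ref{ass:cont} and \eqref{eq:key} give
$$\E_{k-1}K^j\left(\frac{Y_k-a}{b}\right)=b\int K^j(u)\,\rho(a+bu|Z_{k-1})\,\ud u=bq\,p(Z_{k-1})\int K^j+O(bW_k).$$
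Since $\int K=1$ and $\E_{k-1}I_k=p(Z_{k-1})$, the leading term cancels in the mean of $\xi_k$:
$$\E_{k-1}\xi_k=O(bW_k),\qquad\E_{k-1}\xi_k^2=bq\tau^2p(Z_{k-1})+O(bW_k+b^2).$$
The variables $W_k$ and $\xi_k$ are uniformly bounded, so we also have
\begin{equation}\label{eq:abs}
\E_{k-1}|\xi_k|^j=O(b),\qquad j=1,2,3.
\end{equation}
In particular $\E_{k-1}e^{\theta\xi_k}=1+O(b|\theta|)$, which is within $1/2$ of $1$ for large $n$. Taylor's formula, for the logarithm and then for the exponential, yields
$$\log\E_{k-1}e^{\theta\xi_k}=\theta\,\E_{k-1}\xi_k+\frac{\theta^2}{2}\,\E_{k-1}\xi_k^2+O\big(b^2|\theta|^2+b|\theta|^3\big).$$
Summing over $k$ proves \eqref{eq:exp}. The variable in \eqref{eq:one} is the product of the factors $e^{\theta\xi_k}/\E_{k-1}e^{\theta\xi_k}$. The $k$th factor is bounded and $F_k$-measurable, and has mean $1$ given $F_{k-1}$. This proves \eqref{eq:one}.
\end{proof}

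\subsection{Consistency}\label{app:as}

Fix $\theta\in[-1,1]$. By \eqref{eq:one} and Markov's inequality,
$$\P\big(\theta\Sigma_n-L_n(\theta)>2\log n\big)\leq n^{-2}.$$
Since $\log n=o(nb)$, the Borel--Cantelli lemma, \eqref{eq:exp} and Lemma~\ref{lem:erg} give, almost surely,
$$\limsup_{n\to\infty}\frac{\theta\Sigma_n}{nb}\leq\limsup_{n\to\infty}\frac{L_n(\theta)}{nb}\leq C\theta^2.$$
Taking $\theta=\pm1/j$ and letting $j\to\infty$, we obtain $\Sigma_n/(nb)\to0$ almost surely. As $N_n/n\to\pi(x)>0$, Theorem~\ref{th:as} follows from \eqref{eq:error}.\qed

\subsection{Asymptotic normality}\label{app:clt}

Fix $t\in\R$, and put $\theta_n=it/\sqrt{nb}$ and $v=q\tau^2\pi(x)$. By \eqref{eq:exp} and Lemma~\ref{lem:erg}, $L_n(\theta_n)\to-vt^2/2$ in probability. By \eqref{eq:abs} and the inequality $\cos s\geq1-s^2/2$,
$$\big|\E_{k-1}e^{\theta_n\xi_k}\big|\geq\E_{k-1}\cos\frac{t\xi_k}{\sqrt{nb}}\geq1-\frac{Ct^2}{n}.$$
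Hence $|e^{-L_n(\theta_n)}|\leq(1-Ct^2/n)^{-n}$ for large $n$, and this bound stays bounded. Since $|e^{\theta_n\Sigma_n}|=1$, identity \eqref{eq:one} and bounded convergence give
$$\left|e^{vt^2/2}\,\E e^{\theta_n\Sigma_n}-1\right|\leq\E\left|e^{vt^2/2}-e^{-L_n(\theta_n)}\right|\longrightarrow0.$$
By L\'evy's continuity theorem, $\Sigma_n/\sqrt{nb}\todist\mathcal{N}(0,v)$. By \eqref{eq:error} and Slutsky's lemma, $\sqrt{nb}\,[\lh(x)-\lambda(x)]$ then converges in law to a centered Gaussian variable with variance
$$\frac{c^2v}{\pi(x)^2}=\frac{c\,\tau^2\lambda(x)}{\pi(x)}=\frac{c}{\Delta(x)}\cdot\frac{\tau^2\lambda(x)^2}{\mu^-(x)},$$
where the last equality is \eqref{eq:quotient}. The factor $c/\Delta(x)$ equals $h'(x)$ in case $\clubsuit$ and $1$ in case $\diamondsuit$. This proves Theorem~\ref{th:clt}.\qed

\end{document}
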